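\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{On the price of universality in testing random number generators against stationary ergodic sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests based on universal codes have the same p-value exponent as the Neyman--Pearson (NP) test for every stationary ergodic source. We find how much a test must nevertheless lose when such a source is unknown. Let $n=ML$ letters be read from $M$ independent runs of the generator, where $L\to\infty$, and let the significance level be fixed. For sources with NP Type II error exponent at least $c$, the best Type II error that one test can guarantee is $2^{-cM\min(L,\log n)}$, to first order in the exponent. If the test may skip letters, even adaptively, $\log n$ is replaced by $\log(nL)$. So the NP exponent can be guaranteed if and only if $L\le(1+o(1))\log n$. One run read without skipping gives only $n^{-c}$, and this loss occurs even for sources of arbitrarily small bias. For the p-value of one run we obtain a sharp law on the scale of the iterated logarithm. For every stationary source, the loss per letter of an explicit test is almost surely $o(1/\log^* n)$ along a subsequence. Every test loses more than $(\log^* n)^{-1-\epsilon}$ for all large $n$ on some stationary ergodic source.
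\end{abstract}

\textbf{keywords:} randomness testing, random number generators, stationary ergodic source, Type II error, p-value, universal coding.

\section{Introduction}

A random number generator (RNG) is expected to produce independent fair bits, and it is examined with statistical tests before it is used in a cryptographic system \cite{testu01,nist22}. A test has to be chosen without knowing the defect of the generator. The ideal against which it can be measured is the Neyman--Pearson ($NP$) test, which is told the distribution of the defective generator. How much is lost by not knowing this distribution?

Ryabko \cite{R19,R22} studied this question for stationary ergodic generators. He showed that the $NP$ test and the tests based on universal codes \cite{RA} both have p-values $2^{-n(1-h+o(1))}$, where $h$ is the Shannon entropy of the source. In this sense nothing is lost. Two questions remain. The first concerns the Type II error, that is, the probability of accepting a defective generator, which is the quantity that the $NP$ test minimizes. The second concerns the size of the term $o(1)$. We answer both for the same class of sources.

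Suppose that the Type II error of the $NP$ test decays at least as fast as $2^{-cn}$. We show that the best error which a single test can guarantee for each such source depends on how its $n$ letters are collected. To first order in the exponent, it is
\begin{itemize}
\item $n^{-c}$ for consecutive letters of one run;
\item $n^{-2c}$ for freely chosen letters of one run;
\item $2^{-cn}$ if the generator is independently restarted after every $\log n$ letters.
\end{itemize}
These are special cases of a formula valid for any number of runs of growing length. It shows that $\log n$ is the exact threshold on the run length for recovering the $NP$ exponent. In the first case the loss occurs even if every bit is almost fair given the past.

For the p-value we determine exactly which losses can be forced on every test at all large sample sizes. The criterion is the convergence of a series taken along the tower $1,2,2^2,2^{2^2},\dots$

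For independent letters, Hoeffding \cite{Hoef} proved that one test attains the $NP$ error exponent for all alternatives. Similar results on testing and coding hold for Markov and finite-state sources \cite{Ziv,Gut,Mer}, and Sanov's theorem has been extended to a known $\psi$-mixing alternative \cite{Bje}. For general ergodic sources, Shields \cite{Sh} proved that the redundancy per letter of a code can exceed any prescribed vanishing rate \emph{infinitely often}; see also \cite{SW}. This does not tell which rates can be exceeded at all large lengths, and our criterion settles that.

Several ingredients are known. The role of the block length $\log n$ is familiar from \cite{OW}. Our two tests are versions of Hoeffding's test and of the coincidence tests of \cite{RSS,Pan,HM}. Choosing a source at random is the standard way to bound redundancy from below \cite{MF}, and telescoping block entropies along rapidly growing scales is the idea of the entropy decrement argument \cite{Tao}. The main new ingredients are the sources which show that the two tests cannot be improved.

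Section~\ref{s2} fixes the notation and describes the tests. Section~\ref{s3} treats the Type II error and Section~\ref{s4} the p-value. All proofs are collected in the appendix.

\section{Definitions}\label{s2}

\subsubsection{The main notations}
Logarithms are to base 2. The hypothesis $H_0$ says that the letters obey the uniform distribution $\mu_U$. Under the alternative they come from a stationary binary source $\nu$. We write $H_k$ for the entropy of $k$ consecutive letters, so that $H_k/k$ is non-increasing and tends to $h(\nu)$ \cite{CT}. For $p\in(1/2,1)$ we call $\nu$ \emph{$p$-bounded} if
$$1-p\le\nu(x_{t+1}|x_1\dots x_t)\le p$$
for all words. These are the sources of Santha and Vazirani \cite{SV}.

A test $T$ is a sequence of decision rules, possibly randomized, one for each sample size $n$. It has level $\alpha\in(0,1)$ if each rule rejects a true $H_0$ with probability at most $\alpha$. Its Type II error for the source $\nu$ is denoted by $\beta_T(n,\nu)$. The Type II error of the $NP$ test on $k$ consecutive letters is
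$$\beta_{NP}(k,\alpha)=\min\{1-\nu(C):\ \mu_U(C)\le\alpha\},$$
where $C\subset\{0,1\}^k$. The \emph{Stein exponent} of $\nu$ is
\begin{equation}\label{stein}
s(\nu)=\inf_{0<\alpha<1}\ \liminf_{k\to\infty}-\frac1k\log\beta_{NP}(k,\alpha).
\end{equation}
For independent letters with $\nu(0)=p$, Stein's lemma \cite{CT} gives the value
$$c(p)=-\tfrac12\log\big(4p(1-p)\big).$$

The p-value of a statistic $\tau$ at $x\in\{0,1\}^n$ is
$$\pi_\tau(x)=\mu_U\{y:\tau(y)\ge\tau(x)\}.$$
We write $\pi_{NP}$ for the p-value of the statistic $\nu(x)$.

\subsubsection{Restarts and skipping}
A \emph{sampling plan} assigns to each $n$ from an infinite set of integers a factorization $n=ML$, where $L\to\infty$ as $n\to\infty$. The generator is run $M$ times, the runs are independent with distribution $\nu$, and the test reads $L$ letters of each run. The usual setting is $M=1$.

In the \emph{consecutive mode} the test reads the first $L$ letters of each run. In the \emph{skipping mode} it reads any $L$ different letters of each run, in any order. The choice of the next letter may depend on everything read so far. Put
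\begin{equation}\label{W}
W=\begin{cases}n&\text{in the consecutive mode,}\\ nL&\text{in the skipping mode.}\end{cases}
\end{equation}

\subsubsection{Two tests}
Let $n\ge2^{16}$. The \emph{entropy test} works in the consecutive mode. Put
\begin{equation}\label{k1}
k=\min\big(L,\lfloor\log n-3\log\log n\rfloor\big)
\end{equation}
and cut $\lfloor L/k\rfloor$ blocks of length $k$ from each run. Let $\hat P$ be the empirical distribution of these $B=M\lfloor L/k\rfloor$ blocks, and let
\begin{equation}\label{tau}
\tau_E(x)=B\big(k-H(\hat P)\big).
\end{equation}
There are at most $(B+1)^{2^k}$ empirical distributions, and at most $2^{BH(\hat P)}$ sequences of blocks have a given one \cite{CT}. Hence
\begin{equation}\label{types}
\mu_U\{\tau_E\ge t\}\le(B+1)^{2^k}2^{-t}.
\end{equation}
The test rejects $H_0$ if $\tau_E\ge2^k\log(B+1)-\log\alpha$, so it has level $\alpha$. Up to rounding, it is the compression test of \cite{RA} for the code that transmits $\hat P$ and then the sample.

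The \emph{coincidence test} works in the skipping mode. If $L<\log^4n$, it is the entropy test. Otherwise put
\begin{equation}\label{k2}
k=\lfloor\log(nL)-4\log\log n\rfloor,
\end{equation}
$b=\lfloor L/(2k)\rfloor$, $B=Mb$ and $v=B^22^{-k}$. From each run draw $2b$ of its first $2^k$ disjoint blocks of length $k$, uniformly and with replacement. Let $A$ be the set of words found in the first $b$ draws of all the runs. Let $V$ count those of the other $B$ draws whose word lies in $A$. The test rejects $H_0$ if $V\ge2v/\alpha$. Under $H_0$ two draws give the same word with probability at most $2\cdot2^{-k}$. So $\E V\le2v$, and the test has level $\alpha$.

\section{Asymptotic behaviour of the Type II error}\label{s3}

Our first theorem gives the best Type II error that can be guaranteed for an unknown stationary ergodic source.

\begin{theorem}\label{t1}
Fix a sampling plan, one of the two modes and a level $\alpha$, and define $W$ by (\ref{W}).

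i) Let $T$ be the entropy test in the consecutive mode and the coincidence test in the skipping mode. Then for every stationary $\nu$
$$\liminf_{n\to\infty}\frac{-\log\beta_T(n,\nu)}{M\min(L,\log W)}\ge s(\nu).$$

ii) For every test $T$ of level $\alpha$ and all $c,\epsilon>0$ there is a stationary ergodic $\nu$ with $s(\nu)\ge c$ such that, for all large $n$,
$$\frac{-\log\beta_T(n,\nu)}{M\min(L,\log W)}\le c+\epsilon.$$
\end{theorem}

Informally, a run of an unknown source is worth at most $\log W$ letters of a known one, however long the run is. The source in ii) has to depend on the test, because the $NP$ test for any particular source is among the tests considered.

We can now say when a test can be optimal for the p-value and the Type II error at once.

\begin{corollary}\label{c1}
If $L\le(1+o(1))\log n$, then for every stationary ergodic $\nu$ the entropy test satisfies
\begin{equation}\label{opt}
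\liminf_{n\to\infty}-\frac1n\log\beta_T(n,\nu)\ge s(\nu),
\end{equation}
and $-\frac1n\log\pi_{\tau_E}\to1-h(\nu)$ in probability. If $\limsup L/\log n>1$, then every test of level $\alpha$, in either mode, violates (\ref{opt}) for some stationary ergodic $\nu$.
\end{corollary}

Restarts are already used in the validation of entropy sources \cite{nist90}. The corollary tells how frequent they must be, provided that they give independent stationary runs.

One might suspect that the loss is caused only by sources far from any reasonable physical generator. The next theorem shows that, in the usual setting, this is not so.

\begin{theorem}\label{t2}
Let $M=1$, let the mode be consecutive, and let $1/2<p<3/4$. For every test $T$ of level $\alpha$ and every $\epsilon>0$ there is a $p$-bounded stationary ergodic $\nu$ such that $s(\nu)\ge c(p)-\epsilon$ and, for all large $n$,
$$\beta_T(n,\nu)\ge n^{-c(p)-\epsilon}.$$
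\end{theorem}

By Theorem~\ref{t1} i), the degree $c(p)$ is exact up to $\epsilon$.

\section{Asymptotic behaviour of the loss in the p-value}\label{s4}

In this section $M=1$ and the mode is consecutive. The loss per letter of a statistic $\tau$ is
$$\Delta_n=\frac1n\log\frac{\pi_\tau(x_1\dots x_n)}{\pi_{NP}(x_1\dots x_n)}.$$
The result of \cite{R19} says that $\Delta_n\to0$ for universal codes and stationary ergodic sources. Define $t_0=1$ and $t_{j+1}=2^{t_j}$, and put $\log^*n=j$ for $t_j\le n<t_{j+1}$. For a non-negative sequence $\rho(n)$ let
$$\|\rho\|=\sum_{j\ge4}\ \max_{t_j\le n<t_{j+1}}\rho(n).$$

\begin{theorem}\label{t3}
Let $\rho(n)$ be a positive sequence.

i) For the statistic $\tau_E$ and every stationary $\nu$,
\begin{equation}\label{budget}
\sum_{j\ge4}\ \max_{t_j\le n<t_{j+1}}\E|\Delta_n|\le C_0,
\end{equation}
where $C_0$ is an absolute constant. If $\|\rho\|=\infty$, then with probability 1
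$$\liminf_{n\to\infty}|\Delta_n|/\rho(n)=0.$$

ii) If $\|\rho\|<\infty$, then for every statistic $\tau$ and every $p\in(1/2,1)$ there is a $p$-bounded stationary ergodic $\nu$ such that, with probability 1, $\Delta_n>\rho(n)$ for all large $n$.
\end{theorem}

For instance, i) applies to $\rho(n)=1/\log^*n$ and ii) to $\rho(n)=(\log^*n)^{-1-\epsilon}$. The bound (\ref{budget}) is uniform in the source: the mean loss exceeds $\epsilon$ in at most $C_0/\epsilon$ of the intervals $[t_j,t_{j+1})$. The proof gives the same dichotomy for the redundancy $(|\phi(x)|+\log\nu(x))/n$ of prefix codes $\phi$.

As an illustration, take the coin with $p=0.501$ considered in \cite{R19}. Here $c=c(p)\approx2.9\cdot10^{-6}$. For any test, Theorem~\ref{t2} gives a generator all of whose conditional probabilities lie in $[0.499,0.501]$. As $\beta\to0$, the $NP$ test reaches Type II error $\beta$ on this generator with about $\log(1/\beta)/c$ letters, as it does for the coin. The given test needs about $(1/\beta)^{1/c}$ letters or more. The entropy test with restarts again needs only about $\log(1/\beta)/c$.

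The same applies to a sequential test whose probability of ever rejecting a fair coin is at most $\alpha$. Applying Theorem~\ref{t2} to its decision at time $n$, we get such a generator for which its mean detection time is infinite.

Finally, consider decimation, which halves the p-value exponent in the example of \cite{R19}. With one run, the coincidence test reads $n$ of the first $n^2$ letters and guarantees the error $n^{-2c+o(1)}$. By Theorem~\ref{t1}, reading all $n^2$ letters would not improve this guarantee.

\section{Appendix}

\subsubsection{Preliminaries}
For a statistic $\tau$ put $G_\tau(x)=2^n\pi_\tau(x)$. The $i$-th word in decreasing order of $\tau$ has $G_\tau\ge i$. So, as in \cite{Ari},
\begin{equation}\label{harm}
\sum_{x\in\{0,1\}^n}\frac1{G_\tau(x)}\le n+1.
\end{equation}
Also $G_{NP}(x)\nu(x)\le1$.

All sources in the lower bounds are built as follows. There is a countable set of \emph{types} $a$. Each has a length $\ell_a$, a weight $w_a>0$ and a distribution $P_a$ on $\{0,1\}^{\ell_a}$, and $\sum w_a=1$. Type $0$ has length 1 and weight $w_0\ge1/2$. We concatenate independent \emph{segments}. A segment has type $a$ with probability $r_a=\bar\ell w_a/\ell_a$, and its word is then drawn from $P_a$. The normalizing constant $\bar\ell\in[1,2]$ is the mean length of a segment.

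The triple (type, word, position in the word) is an irreducible aperiodic Markov chain with invariant distribution $w_aP_a(y)/\ell_a$. Starting from this distribution gives a stationary ergodic source. Its first letter lies in a segment of type $a$ with probability $w_a$, at a uniformly distributed position.

In Theorems~\ref{t1} and~\ref{t2} the non-zero types are the pairs $(j,i)$ with $j\ge J$ and $1\le i\le j^2$. We call $j$ the \emph{rank}. The lengths $\ell_j\ge2^j$ are even, and
\begin{equation}\label{w}
w_{j,i}=2^{-dj}/j^2
\end{equation}
for some $d>0$. The segments cut the window $1,\dots,k$ into \emph{pieces}. The \emph{pattern} of the window lists the lengths and types of its pieces, with all types of rank above $k$ merged into one symbol. For each $\gamma>0$ and all large $J$,
\begin{equation}\label{pat}
w_0\ge1-\gamma,\qquad\#\{\text{patterns}\}\le2^{\gamma k}k^{O(1)}.
\end{equation}
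Indeed, $\sum_a2^{-\gamma\ell_a}\le1$ for large $J$. By induction on $t$, at most $2^{\gamma t}$ sequences of types then have total length $t$. This counts the inner pieces, and the first and last pieces can be chosen in $k^{O(1)}$ ways.

The index $i$ allows one rank to serve many sample sizes.

\begin{lemma}\label{sel}
Let $\delta>0$ and let $j$ be large enough in terms of $\delta$. Suppose that at most $2^j$ functions $g_n(F)\in[0,1]$ of a random object $F$ satisfy $\E g_n\ge2\delta$. Then there are $F_1,\dots,F_{j^2}$ with $\max_ig_n(F_i)\ge\delta$ for every $n$.
\end{lemma}

{\it Proof.} We have $g_n\ge\delta$ with probability at least $\delta$. So independent copies of $F$ fail with probability at most $2^j(1-\delta)^{j^2}<1$. \hfill$\square$

\subsubsection{Proof of Theorem~\ref{t1} i)}
We may assume $s(\nu)>0$. Fix $0<c<s(\nu)$, $0<\delta<1/4$ and $0<\zeta\le\delta$. The block length $k$ of either test tends to infinity. So for large $n$ there is $C\subset\{0,1\}^k$ with $\mu_U(C)\le\zeta$ and $\nu(C)\ge1-2^{-ck}$.

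Consider the entropy test. Call a run \emph{regular} if at least half of its $\lfloor L/k\rfloor$ blocks lie in $C$. By stationarity and Markov's inequality, a run is irregular with probability at most $2^{1-ck}$. Hence the probability that at most $4\delta M$ runs are regular does not exceed
\begin{equation}\label{reg}
2^M\big(2^{1-ck}\big)^{(1-4\delta)M}.
\end{equation}
We have $B\ge n/(2k)$ and $2^k\le n/\log^3n$, so acceptance implies $k-H(\hat P)=O(1/\log n)$. By Pinsker's inequality, $\hat P(C)\le2\delta$ for large $n$, and then at most $4\delta M$ runs are regular. Thus (\ref{reg}) bounds $\beta_T$. Since $k\sim\min(L,\log n)$, the claim follows on letting $\delta\to0$ and $c\to s(\nu)$.

Consider the coincidence test. If $L<\log^4n$, then $\log(nL)\sim\log n$ and the previous bound suffices. Otherwise $k\sim\min(L,\log W)$, $k\le2\log n$ and $n/(4k)\le B\le n/(2k)$. Together with (\ref{k2}) this gives
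\begin{equation}\label{v}
B\le2^k/k,\qquad v\ge M\log^2n/64.
\end{equation}
Let $\hat P_i$ be the empirical distribution of the first $2^k$ blocks of run $i$, and now call the run regular if $\hat P_i(C)\ge1/2$. The bound (\ref{reg}) holds as before.

Fix runs of which more than $4\delta M$ are regular. The draws are then independent. Put $\lambda_y=b\sum_i\hat P_i(y)$ and $\Lambda=\sum_{y\in C}\lambda_y$, so that $2\delta B\le\Lambda\le B$. We have
\begin{align*}
\E(e^{-V}|A)&=\prod_i\big(1-(1-e^{-1})\hat P_i(A)\big)^b\\
&\le\prod_{y\in A}e^{-\lambda_y/2}.
\end{align*}
When balls are thrown into bins independently, with arbitrary distributions, the occupancy numbers are negatively associated \cite{DR}. In particular, a product of non-negative non-increasing functions of the individual occupancy numbers has mean at most the product of the means. The word $y$ is missing from $A$ with probability at most $e^{-\lambda_y}$, and therefore
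\begin{align*}
\E e^{-V}&\le\prod_y\big(1-(1-e^{-\lambda_y})(1-e^{-\lambda_y/2})\big)\\
&\le\exp\Big(-\kappa\sum_y\frac{\lambda_y^2}{1+\lambda_y}\Big).
\end{align*}
Here $\kappa>0$ is an absolute constant. It exists because minus the natural logarithm of a factor, divided by $\lambda^2/(1+\lambda)$, is positive and continuous on $(0,\infty)$ and tends to $1/2$ at both ends.

By the Cauchy--Schwarz inequality and (\ref{v}), the last sum is at least $\Lambda^2/(|C|+\Lambda)\ge2\delta^2v/\zeta$ for large $n$. So the test accepts with conditional probability at most
$$\exp(2v/\alpha-2\kappa\delta^2v/\zeta)\le e^{-v},$$
provided that $\zeta$ was chosen small enough. By (\ref{v}) this is negligible compared with (\ref{reg}), and we conclude as before. \hfill$\square$

\subsubsection{Proof of Theorem~\ref{t1} ii)}
We may assume that for sample size $n$ the test reads only positions up to some $N(n)$. Indeed, let it reject whenever it asks for a later position. This does not increase $\beta_T$, and for large enough $N(n)$ the level is at most $(1+\alpha)/2$, which we rename $\alpha$.

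Put $d=c+\epsilon/2$ and choose $p>1/2$ with $c(p)=d$. Let $Y$ be a sequence of independent letters equal to 0 with probability $p$, and let $\nu_p$ be its distribution. Let $C_k$ be the set of $k$-letter words with at least $(1/2+\eta)k$ zeros. By the Chernoff bound we can fix small $\eta,\sigma>0$ such that
$$\nu_p(C_k)\ge1-2^{-ck},\qquad|C_k|\le2^{(1-\sigma)k},$$
and $d(1-\sigma)\ge c$. With $h_2$ the binary entropy function, choose $\gamma\in(0,1/4)$ such that
$$2\gamma+h_2(\gamma)<\sigma,\qquad\gamma-\log(1-2\gamma)<\epsilon/2.$$
The integer $J$ is chosen last and is large.

{\it The source.} We use the weights (\ref{w}). Take $\ell_j\ge2^{j^3}$ such that $\ell_j\ge2N(n)$ for all $n\le2^j$. A segment of type 0 at time $t$ is the letter $Y_t$. A type of rank $j$ has a table $F:\{0,1\}^j\to\{0,1\}^j$. To form its segment, draw hidden bits $z_1,z_2,\dots$ and take the first $\ell_j$ letters of
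$$F(z_1\dots z_j)\,F(z_2\dots z_{j+1})\,F(z_3\dots z_{j+2})\dots$$
Then replace each letter by a fair bit, independently with probability $1/j$. We call these $j$-letter parts \emph{cells}, and the argument of $F$ the \emph{address} of the cell.

In the skipping mode the hidden bits are independent and fair. In the consecutive mode they follow a de Bruijn cycle from a uniformly chosen point. This is a cyclic word of length $2^j$ that contains every $j$-letter word once \cite{dB}.

{\it Step 1: $s(\nu)\ge c$ for any tables.} Ignore the replacements at first. Given its type and its position in the segment modulo $j$, a piece of length $t$ and rank $j$ is determined by at most $t/j+j+1$ hidden bits. Consider the following two events for the window $1,\dots,k$.

(a) There is one piece, and its rank is at most $(1-\sigma)k$. At most $2^{(1-\sigma+\gamma)k+o(k)}$ words arise in this way.

(b) There are several pieces, all ranks are at most $\sqrt k$, and $Y_1\dots Y_k\in C_k$. The pattern now determines the position of each piece in its segment, and the pieces use at most $\gamma k+2\sqrt k+2$ hidden bits in all. By (\ref{pat}), at most $2^{(1-\sigma+2\gamma)k+o(k)}$ words arise.

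A segment of rank above $\sqrt k$ begins or ends in the window with probability at most $2k2^{-k^{3/2}}$. So the probability that neither event occurs is at most
$$O(2^{-d(1-\sigma)k})+2k2^{-k^{3/2}}+2^{-ck}=O(2^{-ck}).$$
More than $\gamma k$ letters are replaced with probability at most $2^kJ^{-\gamma k}\le2^{-ck}$. Take as the critical region all words within Hamming distance $\gamma k$ of those in (a) and (b). Its $\nu$-probability is $1-O(2^{-ck})$. Its $\mu_U$-probability is at most $2^{(2\gamma+h_2(\gamma)-\sigma)k+o(k)}\to0$. Hence $s(\nu)\ge c$.

{\it Step 2: the bound in terms of $L$.} The pair (type, position) is a Markov chain in which type 0 is a single state. Given this state at one time, the chain is in it at any given later time with probability at least $(2w_0-1)/w_0\ge1-2\gamma$.

Fix the internal randomness of $T$. A sequence $x\in\{0,1\}^n$ of answers determines the positions read, so it occurs with probability at least $(1-2\gamma)^n\nu_p(x)$. By the law of large numbers, $\nu_p(x)\ge2^{-n-(d+\gamma)n}$ for all but a fraction $o(1)$ of the words $x$. Under $H_0$ the answers are uniform. Summing over the accepted $x$ and averaging over the internal randomness, we get for large $n$
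\begin{align}
\beta_T&\ge(1-\alpha-o(1))(1-2\gamma)^n2^{-(d+\gamma)n}\notag\\
&\ge2^{-(c+\epsilon)ML}.\label{low1}
\end{align}

{\it Step 3: the bound in terms of $\log W$.} Put $j=\lceil\log W\rceil+2$ and $K=2/(1-\alpha)$. Let $\beta_n(F)$ be the probability of acceptance given that every run starts in the first half of a segment of rank $j$ with table $F$. All letters read then lie in these $M$ independent segments. We claim that there is a function $g_n(F)\in[0,1]$ with
\begin{equation}\label{claim}
\beta_n(F)\ge j^{-KM}g_n(F),\qquad\E g_n\ge\frac{1-\alpha}2,
\end{equation}
where the mean is over a uniformly random table.

In the consecutive mode, fix the starting positions. The addresses met by a run form a uniformly placed arc of the de Bruijn cycle, of length at most $L$. It meets the arcs of the earlier runs with probability at most $2n2^{-j}\le1/2$. So all arcs are disjoint with probability at least $2^{-M}$. Let $g_n(F)$ be the probability of acceptance given this event, averaged over the starting positions. On this event different letters use different bits of $F$. For a random $F$ the sample is therefore uniform, and (\ref{claim}) follows.

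In the skipping mode, call a reading \emph{repeated} if its cell has the same address as a different cell read earlier, in any run. Consider the modified experiment in which each repeated reading returns a new fair bit. The other readings use pairwise different bits of $F$. So for a random $F$ the answers are uniform, and independent of the hidden bits, the starting positions and the internal randomness of $T$. In particular, the positions read are independent of the hidden bits.

Two different cells have equal addresses with probability $2^{-j}$, even when the addresses overlap. Hence the mean number of repeated readings is at most $n^22^{-j}\le M$. Let $g_n(F)$ be the probability, in the modified experiment, that $T$ accepts after at most $KM$ repeated readings. Markov's inequality gives $\E g_n\ge1-\alpha-1/K=(1-\alpha)/2$. In the true experiment, given the table and the hidden bits, either answer to a repeated reading has probability at least $1/(2j)$ instead of $1/2$. This proves (\ref{claim}).

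Fewer than $2^j$ sample sizes give the same $j$. Choose the tables of the types $(j,i)$ by Lemma~\ref{sel}. Then for each large $n$ there is an $i$ such that
$$\beta_T\ge\Big(\frac{w_{j,i}}2\Big)^Mj^{-KM}\,\frac{1-\alpha}4=2^{-(d+o(1))M\log W}.$$
Together with (\ref{low1}), this completes the proof. \hfill$\square$

\subsubsection{Proof of Corollary~\ref{c1}}
Suppose $L\ge(1+\delta)\log n$ along a subsequence. There $\log W/L\le1/(1+\delta)+o(1)$, so Theorem~\ref{t1} ii) with $\epsilon<c\delta$ gives a source violating (\ref{opt}).

Now let $L\le(1+o(1))\log n$. Then (\ref{opt}) follows from Theorem~\ref{t1} i). Put $Z_n=-\frac1n\log\pi_{\tau_E}\in[0,1]$. We have $Bk/n\to1$, and $\E H(\hat P)\le H_k$ by concavity. So (\ref{types}) gives $\liminf\E Z_n\ge1-h(\nu)$.

Let $\nu_n$ be the distribution of the sample. By (\ref{harm}), $G_{\tau_E}(x)\nu_n(x)\ge n^{-2}$ with probability tending to 1. The Shannon--McMillan theorem, applied to each run, gives $-\frac1n\log\nu_n(x)\to h(\nu)$ in mean. Hence $\Pr\{Z_n>1-h(\nu)+\epsilon\}\to0$ for every $\epsilon>0$. With the bound on $\E Z_n$, this gives convergence in probability. \hfill$\square$

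\subsubsection{Proof of Theorem~\ref{t2}}
Put $q=1-p$, $c=c(p)$, $d=c+\epsilon/2$ and $\lambda=\sqrt{q/p}<1$. Choose $\eta,\gamma\in(0,1/2)$ with
$$\gamma\le\eta^2/2,\qquad(c+1)\gamma+\eta\log(1/\lambda)\le\epsilon.$$
We use the weights (\ref{w}) with $\ell_j=2^j$ and a large $J$. Let $u_j=\lceil\sqrt j\,\rceil$ and $m_j=j+u_j$.

{\it The source.} A letter of type 0 equals 0 with probability $p$. A type of rank $j$ has a table $F:\{0,1\}^{m_j}\to\{0,1\}$. The first $m_j$ letters of its segment are fair. The \emph{context} of a later position consists of the $m_j$ preceding letters. Such a position is \emph{exceptional} if both of the following hold:
\begin{itemize}
\item an earlier position of the segment has the same context;
\item no $j$-letter word occurs more than $j^2$ times in the preceding part of the segment.
\end{itemize}
An exceptional position receives a fair bit. Any other position receives $F(\text{context})$ with probability $p$ and the opposite letter with probability $q$. Given the segmentation and all the past, each letter has probability $q$, $1/2$ or $p$. So the source is $p$-bounded.

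{\it Step 1: the error of $T$.} Let $y\in\{0,1\}^{\ell_j}$ contain no $j$-letter word more than $j^2$ times. Its probability as a segment is a product in which each entry of $F$ affects at most one factor. Its mean over a uniform $F$ is therefore $2^{-\ell_j}$. Every other $y$ contains $j$ disjoint copies of some $j$-letter word. The total $\mu_U$-probability of those $y$ is at most
$$2^j\binom{2^j}j2^{-j^2}\le\frac{2^j}{j!}.$$

Put $j=\lceil\log n\rceil+2$. Let $g_n(F)$ be the probability of acceptance given that the run starts in the first half of a segment with table $F$. Then $\E g_n\ge1-\alpha-2^j/j!\ge(1-\alpha)/2$. Choosing the tables by Lemma~\ref{sel}, we get for some $i$
$$\beta_T\ge\frac{w_{j,i}}2\cdot\frac{1-\alpha}4=n^{-d-o(1)}.$$

{\it Step 2: a test that knows the tables.} Fix a pattern of the window $1,\dots,k$. Call a position \emph{active} if it has type 0, or if it has rank $j$ and at least $m_j$ letters of its piece precede it. Pieces of rank above $k$ have no active positions. At an active position predict 0 in the first case and $F(\text{context})$ in the second. Let $\xi_t=1$ if the prediction is right and $\xi_t=-1$ otherwise, and let $S$ be the sum of the $\xi_t$.

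Reject $H_0$ if $S\ge\eta k$ for some pattern. Under $H_0$ the $\xi_t$ of a fixed pattern are independent fair signs. By (\ref{pat}), the level is at most $2^{\gamma k}k^{O(1)}e^{-\eta^2k/2}\to0$. The Type II error is at most
\begin{equation}\label{ch}
\lambda^{-\eta k}\,\E\lambda^S,
\end{equation}
where $S$ corresponds to the true pattern.

Condition on the segmentation, including the types, and on the letters before the window. Let $A$ be the number of active positions and $V$ the number of exceptional ones among them. Given the past, $\lambda^{\xi_t}$ has mean $2\sqrt{pq}=2^{-c}$ at a non-exceptional position and $(\lambda+1/\lambda)/2=2^c$ at an exceptional one. Define a measure $Q$ by multiplying the conditional probabilities at each active position by $\lambda^{\xi_t}$ and normalizing. Then
\begin{equation}\label{tilt}
\E\lambda^S=2^{-cA}\,\E_Q2^{2cV}.
\end{equation}
Under $Q$ a prediction is right with probability $1/2$ or $q$. So all conditional probabilities of letters are still at most $p$.

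{\it Step 3: exceptional positions are rare.} Let $t$ be an active position of rank $j$, and condition on the letters before $t-u_j$. They include the first $j$ letters of the context of $t$. For $t$ to be exceptional, this $j$-letter word must have at most $j^2$ earlier occurrences in the segment, and one of them must begin a copy of the whole context. Each such occurrence determines the letters $t-u_j,\dots,t-1$, recursively if the two copies overlap. Hence $t$ is exceptional with conditional $Q$-probability at most $j^2p^{u_j}$.

Call a set $D$ of active positions of non-zero types \emph{separated} if its elements in a common piece of rank $j$ are at least $u_j$ apart. Write $j(t)$ for the rank at $t$. If $t<t'$ belong to $D$, then $t\le t'-u_{j(t')}$. Whether $t$ is exceptional depends only on the letters before $t$. So the bounds of the previous paragraph multiply over $t\in D$.

A greedy choice from left to right gives a separated set $D$ of exceptional positions with $V\le\sum_{t\in D}u_{j(t)}$. Note that $p2^{2c}=1/(4q)<1$. Summing over all separated sets, we get for large $J$
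\begin{align*}
\E_Q2^{2cV}&\le\sum_D\prod_{t\in D}j(t)^2(4q)^{-u_{j(t)}}\\
&\le\Big(1+\max_{j\ge J}j^2(4q)^{-u_j}\Big)^k\le2^{\gamma k}.
\end{align*}

It remains to average $2^{-cA}$ over the segmentation. Put $m(a)=m_j$ for a type of rank $j$, and $m(0)=0$. Let $m'$ and $m''$ be these numbers for the first and last pieces, with $m''=0$ if there is only one piece. Since $m_j\le\gamma\ell_j$, we have $k-A\le\gamma k+m'+m''$. The sum $\Sigma=\sum_aw_a2^{cm(a)}$ is finite because $d>c$. If there are several pieces, the last one belongs to one of the $k$ segments that follow the first. Their types are independent of the first type and have probabilities $r_a\le2w_a$. Hence
$$\E2^{c(m'+m'')}\le\Sigma(1+2k\Sigma).$$
By (\ref{ch}) and (\ref{tilt}), the Type II error is at most
$$O(k)\,\lambda^{-\eta k}2^{-ck+(c+1)\gamma k}\le O(k)\,2^{-(c-\epsilon)k}.$$
Therefore $s(\nu)\ge c-\epsilon$. \hfill$\square$

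\subsubsection{Proof of Theorem~\ref{t3} i)}
For a statistic $\tau$ put $R_\tau=\log(G_\tau(x)\nu(x))$, so that $n\Delta_n=R_\tau-R_{NP}$. By (\ref{harm}), $\E2^{-R_\tau}\le n+1$. By Jensen's inequality, the negative part of $R_\tau$ has mean at most $\log(n+2)$. This also applies to $R_{NP}\le0$, so
$$n\,\E|\Delta_n|\le\E\log G_\tau-H_n+3\log(n+2).$$
For $\tau_E$, inequality (\ref{types}) gives
$$\log G_{\tau_E}\le k+BH(\hat P)+2^k\log(B+1),$$
with $k$ from (\ref{k1}). Since $\E H(\hat P)\le H_k$,
$$\E|\Delta_n|\le\frac{H_k}k-\frac{H_n}n+O\Big(\frac1{\log^2n}\Big),$$
with an absolute implied constant.

If $t_j\le n<t_{j+1}$ and $j\ge4$, then $k\ge t_{j-1}-3t_{j-2}\ge t_{j-2}$. Put $e_j=H_{t_j}/t_j$. The $j$-th term of (\ref{budget}) is then at most $e_{j-2}-e_{j+1}+O(t_{j-1}^{-2})$. The $e_j$ are non-increasing and lie in $[0,1]$, so these bounds sum to at most $3+O(1)$.

Let $n_j$ maximize $\rho$ on $[t_j,t_{j+1})$. By (\ref{budget}), $\sum_j|\Delta_{n_j}|<\infty$ with probability 1. If $\sum_j\rho(n_j)=\infty$, it follows that $\liminf_j|\Delta_{n_j}|/\rho(n_j)=0$. \hfill$\square$

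\subsubsection{Proof of Theorem~\ref{t3} ii)}
Put $\ell_1=256$, $\ell_{i+1}=2^{\sqrt{\ell_i}}$ and $I_i=[\ell_i^4,\ell_{i+1}^4)$. Let $\rho_i$ be the maximum of $\rho$ on $I_i$. For $i\ge2$ we have $\log\ell_{i+2}\ge\ell_i^4$. So for large $j$ the interval $[t_j,t_{j+1})$ meets at most three of the $I_i$, and $\sum\rho_i<\infty$.

{\it The source.} Put $\eta=(p-1/2)/2$. Type 0 is a fair bit. The other types are the integers $i\ge i_0$, with lengths $\ell_i$ and weights
$$w_i=14\eta^{-2}(\rho_i+2^{-i}),$$
where $i_0$ is so large that their sum is at most $1/2$. Type $i$ has a list of $\ell_{i+1}^{16}$ words of length $\ell_i$. Its segment is a uniformly chosen entry of the list, in which each letter is independently inverted with probability $1-p$. Denote the collection of lists by $\theta$. The resulting source $\nu_\theta$ is stationary, ergodic and $p$-bounded. We choose all entries of all lists independently and uniformly.

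For $n\in I_i$ put $v=\lceil nw_i/(14\ell_i)\rceil$. Say that a word of length $\ell_i$ \emph{fits} $x\in\{0,1\}^n$ if it agrees with some subword of $x$ in at least $(1/2+\eta)\ell_i$ places. Let $\mathcal E_n$ be the set of pairs $(\theta,x)$ for which at least $v$ entries of the $i$-th list fit $x$.

{\it Step 1: with probability 1, $\mathcal E_n$ occurs for all large $n$.} Consider the first $\lfloor n/3\rfloor$ segments that begin after time 1. Since $\bar\ell\le2$, the strong law of large numbers shows that they end before time $n$ for all large $n$.

Call a segment \emph{good} if it has type $i$ and at most $(1/2-\eta)\ell_i$ inverted letters. For large $i$ the segments are good independently, each with probability at least $w_i/(2\ell_i)$. The mean number of good ones is thus at least $nw_i/(7\ell_i)\ge\sqrt n$. By the Chernoff bound, fewer than $v$ are good with probability at most $e^{-\sqrt n/8}$. Some two of the segments use the same entry of the $i$-th list with probability at most $n^2\ell_{i+1}^{-16}\le n^{-2}$. Both bounds are summable, and the Borel--Cantelli lemma applies.

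{\it Step 2: on $\mathcal E_n$ the loss is large.} For a fixed $x$, the entries of the list fit $x$ independently, each with probability at most $ne^{-2\eta^2\ell_i}$. Also $n\ell_{i+1}^{16}\le2^{20\sqrt{\ell_i}}$. So for large $i$
\begin{align*}
\Pr\nolimits_\theta\{(\theta,x)\in\mathcal E_n\}&\le\big(n\ell_{i+1}^{16}e^{-2\eta^2\ell_i}\big)^v\\
&\le2^{-\eta^2\ell_iv}\le2^{-n\rho(n)-\sqrt n}.
\end{align*}
If $R_\tau\le n\rho(n)$, then $\nu_\theta(x)\le2^{n\rho(n)}/G_\tau(x)$. The function $G_\tau$ does not depend on $\theta$. Hence, under the joint distribution of $\theta$ and $x$, inequality (\ref{harm}) gives
\begin{align*}
&\Pr\{\mathcal E_n,\ R_\tau\le n\rho(n)\}\\
&\qquad\le\sum_x\frac{2^{n\rho(n)}}{G_\tau(x)}\Pr\nolimits_\theta\{(\theta,x)\in\mathcal E_n\}\\
&\qquad\le(n+1)2^{-\sqrt n}.
\end{align*}
This is summable. Together with Step 1, it shows that with probability 1 we have $n\Delta_n\ge R_\tau>n\rho(n)$ for all large $n$. By Fubini's theorem, almost every $\theta$ gives the required source. \hfill$\square$

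For a prefix code $\phi$, Kraft's inequality shows that $2^{|\phi(x)|}$ satisfies (\ref{harm}) in place of $G_\tau(x)$. Both parts of the proof therefore apply to the redundancy, part i) for the code described after (\ref{types}).

\begin{thebibliography}{99}

\bibitem{testu01}
P.~L'Ecuyer and R.~Simard, ``TestU01: A C library for empirical testing of random number generators,'' \emph{ACM Trans. Math. Software}, vol.~33, no.~4, article 22, 2007.

\bibitem{nist22}
A.~Rukhin \emph{et al.}, \emph{A Statistical Test Suite for Random and Pseudorandom Number Generators for Cryptographic Applications}, NIST SP 800-22, 2010.

\bibitem{R19}
B.~Ryabko, ``On asymptotically optimal tests for random number generators,'' arXiv:1912.06542, 2019.

\bibitem{R22}
B.~Ryabko, ``Asymptotically most powerful tests for random number generators,'' \emph{J. Statist. Plann. Inference}, vol.~217, pp.~1--7, 2022.

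\bibitem{RA}
B.~Ryabko and J.~Astola, ``Universal codes as a basis for time series testing,'' \emph{Statistical Methodology}, vol.~3, pp.~375--397, 2006.

\bibitem{Hoef}
W.~Hoeffding, ``Asymptotically optimal tests for multinomial distributions,'' \emph{Ann. Math. Statist.}, vol.~36, pp.~369--401, 1965.

\bibitem{Ziv}
J.~Ziv, ``On classification with empirically observed statistics and universal data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, pp.~278--286, 1988.

\bibitem{Gut}
M.~Gutman, ``Asymptotically optimal classification for multiple tests with empirically observed statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, pp.~401--408, 1989.

\bibitem{Mer}
N.~Merhav, ``Universal coding with minimum probability of codeword length overflow,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, pp.~556--563, 1991.

\bibitem{Bje}
I.~Bjelakovi\'c, J.-D.~Deuschel, T.~Kr\"uger, R.~Seiler, R.~Siegmund-Schultze, and A.~Szko{\l}a, ``Typical support and Sanov large deviations of correlated states,'' \emph{Comm. Math. Phys.}, vol.~279, pp.~559--584, 2008.

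\bibitem{Sh}
P.~C.~Shields, ``Universal redundancy rates do not exist,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, pp.~520--524, 1993.

\bibitem{SW}
P.~C.~Shields and B.~Weiss, ``Universal redundancy rates for the class of B-processes do not exist,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, pp.~508--512, 1995.

\bibitem{OW}
D.~S.~Ornstein and B.~Weiss, ``How sampling reveals a process,'' \emph{Ann. Probab.}, vol.~18, pp.~905--930, 1990.

\bibitem{RSS}
B.~Ryabko, V.~Stognienko, and Yu.~Shokin, ``A new test for randomness and its application to some cryptographic problems,'' \emph{J. Statist. Plann. Inference}, vol.~123, pp.~365--376, 2004.

\bibitem{Pan}
L.~Paninski, ``A coincidence-based test for uniformity given very sparsely sampled discrete data,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, pp.~4750--4755, 2008.

\bibitem{HM}
D.~Huang and S.~Meyn, ``Generalized error exponents for small sample universal hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, pp.~8157--8181, 2013.

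\bibitem{MF}
N.~Merhav and M.~Feder, ``A strong version of the redundancy-capacity theorem of universal coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, pp.~714--722, 1995.

\bibitem{Tao}
T.~Tao, ``The logarithmically averaged Chowla and Elliott conjectures for two-point correlations,'' \emph{Forum Math. Pi}, vol.~4, e8, 2016.

\bibitem{CT}
T.~M.~Cover and J.~A.~Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{SV}
M.~Santha and U.~V.~Vazirani, ``Generating quasi-random sequences from semi-random sources,'' \emph{J. Comput. System Sci.}, vol.~33, pp.~75--87, 1986.

\bibitem{nist90}
M.~S.~Turan \emph{et al.}, \emph{Recommendation for the Entropy Sources Used for Random Bit Generation}, NIST SP 800-90B, 2018.

\bibitem{Ari}
E.~Arikan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, pp.~99--105, 1996.

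\bibitem{DR}
D.~Dubhashi and D.~Ranjan, ``Balls and bins: A study in negative dependence,'' \emph{Random Structures Algorithms}, vol.~13, pp.~99--124, 1998.

\bibitem{dB}
N.~G.~de Bruijn, ``A combinatorial problem,'' \emph{Proc. Kon. Ned. Akad. Wetensch.}, vol.~49, pp.~758--764, 1946.

\end{thebibliography}

\end{document}
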